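# Positive Semidefiniteness Generalizes: Learning the Kernel Matrix without the Test Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The semidefinite program of Lanckriet et al. (2004) combines $m$ kernel matrices with weights of either sign, and requires the result to be positive semidefinite on the training and test points together. We ask what happens when this requirement is imposed on the training points alone. The learned function may then be indefinite, and arbitrarily large at new points. We show that positive semidefiniteness nevertheless generalizes. With $n$ training and $n$ test points, with high probability, every normalized combination that is positive semidefinite on the training set becomes so on the whole data set, once $O(\epsilon^{-2}m\log n)$ test points are discarded and the diagonal is multiplied by $2+\epsilon$. No bound on the weights is needed. The factor 2 is optimal, and so is the order $m\log n$ when $m\le n^{0.99}$. It follows that a classifier learned without test points, with margin $\gamma$, has error probability $O((m+1/\gamma^2)\log n/n)$. This rate is optimal for the program up to the logarithm.

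**Keywords:** learning kernels, semidefinite programming, induction, transduction, indefinite kernels, random principal submatrices

## 1. Introduction

A nonnegative combination of kernels is a kernel, so weights learned on one set of points can be used on any other. Negative weights destroy this property. Lanckriet et al. (2004) accommodate them by working transductively: the test points are supplied in advance, and a semidefinite program (SDP) keeps the entire kernel matrix positive semidefinite. For induction, their Section 4.8 suggests solving a new SDP for each test point, and leaves a more satisfactory treatment open.

There is a simpler possibility. We could solve the SDP once, on the training set, and use the weights at new points without any further check. This raises a statistical question about the constraint itself. *If a kernel matrix has been fitted so as to be positive semidefinite on a random sample, how close to positive semidefinite is it on points that the sample did not contain?*

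Existing error bounds assume this question away. Srebro and Ben-David (2006) show that signed combinations of $m$ kernels can be learned from roughly $m+1/\gamma^2$ examples. However, they admit only combinations that are positive semidefinite and bounded on the whole input space, which an SDP on the sample cannot enforce. The bounds of Ying and Campbell (2010) and Cortes et al. (2010) likewise need a feature space containing the test points. The theory of indefinite similarity functions (Balcan et al., 2008) needs no feature space. It does need a bound on the similarity, and it turns a kernel margin $\gamma$ into a margin of order $\gamma^2$ (Srebro, 2007).

The closest work on the matrix question is that of Bakshi et al. (2020). They consider an $N\times N$ matrix with entries in $[-1,1]$, and detect an eigenvalue below $-\epsilon N$ from random principal submatrices with $\tilde O(1/\epsilon^2)$ entries in total. Our problem differs in three ways. The entries are unbounded, the matrix is chosen after the sample is seen, and we must exclude negative eigenvalues beyond a constant, which corresponds to $\epsilon$ of order $1/N$.

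We show that only two things can go wrong. A few test points may be incompatible with the learned matrix, and the diagonal may be too small by a factor of about two. We determine the size of both effects. To our knowledge the result is new even for a single fixed matrix. It implies that the inductive SDP satisfies a bound of the Srebro and Ben-David type, under hypotheses that can all be checked on the training set.

Section 2 sets up the inductive program. Section 3 proves a lemma on large families of sets, and Section 4 uses it to extend positive semidefiniteness beyond the sample. Section 5 gives upper and lower bounds on the error of the resulting classifier.

### Notation

We write $[N]=\{1,\dots,N\}$, and $\mathbf e$ for a vector of ones. For a symmetric matrix $A$, the principal submatrix indexed by $S$ is $A_S$. As an exception, $I_T$ is the diagonal matrix with ones at the indices in $T$ and zeros elsewhere. The entrywise product is $A\circ M$. Logarithms are natural, and $c_0,c_1,\dots$ are positive absolute constants. We make the usual measurability assumptions.

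## 2. Signed Combinations of Kernels

Let $k_1,\dots,k_m$ be symmetric functions on $\mathcal X\times\mathcal X$. Let $K_{j,tr}$ be the matrix of $k_j$ on a training sample $(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)$, with $y_i\in\{\pm1\}$. Put $G(K)_{ij}=y_iy_jK_{ij}$. The criterion of Lanckriet et al. (2004) is

$$\omega_{C,\tau}(K)=\max_{\boldsymbol\alpha}\ 2\boldsymbol\alpha^T\mathbf e-\boldsymbol\alpha^T(G(K)+\tau I)\boldsymbol\alpha\ :\ C\ge\boldsymbol\alpha\ge0,\ \ \boldsymbol\alpha^T\mathbf y=0,\tag{1}$$

where $\tau\ge0$. It covers both soft margin criteria, and $\omega_{\infty,0}=1/\gamma^2$ for the hard margin $\gamma$. With no test points, and the trace fixed at $n$, their SDP becomes

$$\min_{\boldsymbol\mu\in\mathbb R^m}\ \omega_{C,\tau}(K_{tr})\quad\text{subject to}\quad K_{tr}=\sum_{j=1}^m\mu_jK_{j,tr}\succeq0,\quad\operatorname{trace}(K_{tr})=n.\tag{2}$$

We call (2) the *inductive program*. Its solution gives a function $k=\sum_j\mu_jk_j$ and support vector machine parameters $\boldsymbol\alpha,b$. A new point is classified by the sign of

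$$f(\mathbf x)=\sum_{i=1}^n\alpha_iy_ik(\mathbf x_i,\mathbf x)+b.\tag{3}$$

If the $k_j$ are *normalized*, meaning that $k_j(\mathbf x,\mathbf x)=1$, the trace constraint says that $\sum_j\mu_j=1$. In that case test points could affect the program only through positive semidefiniteness.

**Definition 1** *A symmetric matrix $K$ is* admissible *on $S$ if $K_S\succeq0$ and $K_{ii}\le1$ for all $i\in S$.*

Admissibility forces the entries of $K_S$ into $[-1,1]$. It places no restriction on the other entries.

**Definition 2** *The* pseudodimension *of a class of real functions is the VC dimension of the sets $\{(z,t):g(z)>t\}$, as $g$ ranges over the class. We regard kernels and matrices as functions of a pair.*

The linear span of $m$ functions has pseudodimension at most $m$. By Sauer's lemma, a class of pseudodimension at most $m$ produces at most $(M+1)^m$ patterns of answers to $M$ comparisons of the form $g(z)>t$ (see Anthony and Bartlett, 1999). Following Srebro and Ben-David (2006), we use this to discretize the class.

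For a symmetric $N\times N$ matrix $K$, define $\bar K$ by truncating each entry to $[-3,3]$ and rounding it up to a multiple of $N^{-3}$. Then

$$0\le\bar K_{ij}-K_{ij}\le N^{-3}\qquad\text{whenever }|K_{ij}|\le3\text{ or }|\bar K_{ij}|\le1.\tag{4}$$

**Lemma 3** *If $N\ge2$ and $\mathcal K$ has pseudodimension at most $m$, then $\{\bar K:K\in\mathcal K\}$ has at most $N^{8m}$ elements.*

**Proof** The matrix $\bar K$ is determined by $M=N^2(6N^3+1)$ comparisons, and $M+1\le N^8$. ■

## 3. Weakly Correlated Distributions on a Family of Sets

Suppose that $A_S\succeq0$ for all $S$ in some family. We would like to recover $A$ by averaging these submatrices. This works exactly if the events $i\in S$ are pairwise independent and have positive probability. Our families will contain only an exponentially small fraction of all sets, so the averaging distribution must be chosen with care.

The next lemma makes this choice. The idea of paying entropy to remove correlations comes from correlation rounding (Raghavendra and Tan, 2012) and from the measure decompositions of Eldan (2020). Here we also need a gap in the marginals, and we obtain both properties from one variational problem.

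For a random set $S$, let $s_i$ be the indicator of $i\in S$, and let $p_i=\mathbf Es_i$.

**Lemma 4** *Let $\mathcal F$ be a family of at least $e^{-h}2^N$ subsets of $[N]$, and let $0<\eta\le1/40$. There is a probability distribution on $\mathcal F$ such that:*

1. *at most $4h/\eta^2$ indices have $p_i=0$;*
2. *every other index has $p_i\ge1/2-2\eta$;*
3. *the correlation matrix $R$ of the nonconstant $s_i$ satisfies $R\preceq(1+\eta)I$.*

**Proof** For a distribution $\nu$ on $\mathcal F$ and $q\in[0,1]$, put

$$D(\nu)=\sum_S\nu(S)\log\big(2^N\nu(S)\big),\qquad d(q)=q\log(2q)+(1-q)\log(2-2q).$$

Subadditivity of entropy gives $D(\nu)\ge\sum_id(p_i)$. Also $d''(q)=1/(q(1-q))$, so $d(q)\ge2(q-1/2)^2$.

Let $u(z)=z^3/(1+z^2)$ for $z\ge0$, and $u(z)=0$ for $z<0$. This function is twice continuously differentiable, and

$$u''(z)=\frac{2z(3-z^2)}{(1+z^2)^3}\qquad(z\ge0).$$

Thus $u''\le3$ everywhere and $u''(z)<0$ for $z>2$. Moreover $u(z)\le z^2/2$, and $u(z)\ge z/2$ for $z\ge1$. The penalty $\phi(q)=\eta^3u\big((1/2-q)/\eta\big)$ therefore satisfies

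$$0\le\phi\le d,\qquad\phi(0)\ge\eta^2/4,\qquad\phi''\le3\eta,\qquad\phi''(q)<0\ \text{ for }q<1/2-2\eta.$$

Choose $\nu$ to minimize the continuous function

$$\Psi(\nu)=D(\nu)-\sum_id(p_i)+\sum_i\phi(p_i)$$

over all distributions on $\mathcal F$. The uniform distribution on $\mathcal F$ has $\Psi\le D\le h$. Hence the minimizer has $\sum_i\phi(p_i)\le\Psi(\nu)\le h$, which proves the first claim.

Let $V=\{i:0<p_i<1\}$. For $i\in V$, put $v_i=p_i(1-p_i)$ and $z_i=(s_i-p_i)/\sqrt{v_i}$. If $g$ is a function of $S$ with $\mathbf Eg=0$, then $(1+tg)\nu$ is a distribution with the same support for small $|t|$. Its marginals on $V$ are $p_i+t\sqrt{v_i}\,\mathbf E[gz_i]$, and its other marginals do not change. The second derivative of $\Psi$ at $t=0$ is nonnegative, which means that

$$\mathbf Eg^2\ \ge\ \sum_{i\in V}\big(1-v_i\phi''(p_i)\big)\big(\mathbf E[gz_i]\big)^2.\tag{5}$$

Every coefficient on the right is at least $1-3\eta/4>0$.

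Take $g=z_i$ in (5) and keep only the $i$th term. This gives $\phi''(p_i)\ge0$, which proves the second claim. Next take $g=\sum_ia_iz_i$, where $\mathbf a$ is a unit eigenvector for the largest eigenvalue $\lambda$ of $R$. Then (5) gives $\lambda\ge(1-3\eta/4)\lambda^2$, so $\lambda\le1+\eta$. ■

## 4. Extending Positive Semidefiniteness

We first prove a deterministic result, and then apply it to one matrix and to a class of matrices. Throughout this section, $0<\epsilon\le1/2$.

### 4.1 General Extension Result

**Theorem 5** *Let $A$ be a symmetric $N\times N$ matrix. Suppose that $A_S\succeq0$ for every $S$ in a family $\mathcal F$ of at least $e^{-h}2^N$ subsets of $[N]$. Then there is a nonempty subfamily $\mathcal F'$, with union $W$ and intersection $U$, such that:*

1. *$N-|W|\le1600h/\epsilon^2$;*
2. *any two elements of $W$ lie in a common member of $\mathcal F'$;*
3. *$A_W$ becomes positive semidefinite when its diagonal entries outside $U$ are multiplied by $2+\epsilon$.*

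**Proof** Apply Lemma 4 with $\eta=\epsilon/20$, and let $\mathcal F'$ be the support of the distribution. Then $W=\{i:p_i>0\}$ and $U=\{i:p_i=1\}$, and the first claim follows. Put $V=W\setminus U$.

For $i,j\in W$, define $M_{ij}=\mathbf E[s_is_j]/(p_ip_j)$. With $\Delta=\operatorname{diag}(s_i/p_i)_{i\in W}$, we have

$$A_W\circ M=\mathbf E[\Delta A_W\Delta]\succeq0.\tag{6}$$

We will cancel the off-diagonal entries of $M$ by a second entrywise product.

Write $M_{ij}=1+X_{ij}$ for $i\ne j$, and set $X_{ii}=0$. The matrix $X$ vanishes outside $V\times V$. On $V\times V$,

$$X_{ij}=r_ir_jR^\circ_{ij},\qquad R^\circ=R-I,\qquad r_i^2=\frac{1-p_i}{p_i}\le\frac{11}9.$$

The spectrum of $R^\circ$ lies in $[-1,\eta]$, so $(I+R^\circ)(\eta I-R^\circ)\succeq0$. Since $R^\circ$ has zero diagonal, the diagonal of this product shows that $\sum_j(R^\circ_{ij})^2\le\eta$ for every $i$. Consequently,

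$$X\preceq2\eta I_V,\qquad\sum_jX_{ij}^2\le\tfrac32\eta,\qquad|X_{ij}|\le\tfrac14.$$

In particular $M_{ij}>0$, which is the second claim.

Let $Y_{ij}=X_{ij}^2/(1+X_{ij})$. This symmetric matrix is supported on $V\times V$, and has nonnegative entries and row sums at most $2\eta$. Hence $Y\succeq-2\eta I_V$, and

$$L=\mathbf e\mathbf e^T-X+Y+4\eta I_V\succeq0.$$

The identity $1-x+x^2/(1+x)=1/(1+x)$ gives $L_{ij}M_{ij}=1$ for $i\ne j$. For $i\in U$ we also have $L_{ii}M_{ii}=1$. For $i\in V$,

$$L_{ii}M_{ii}=\frac{1+4\eta}{p_i}\le\frac{2(1+4\eta)}{1-4\eta}\le2+20\eta=2+\epsilon.$$

By (6) and the Schur product theorem, $A_W\circ M\circ L\succeq0$. The diagonal of $A_W$ is nonnegative, so the third claim follows. ■

**Corollary 6** *Let $A$ be any symmetric $N\times N$ matrix, and let $S$ be a uniformly random subset of $[N]$. With probability at least $1-\delta$, either $A_S\not\succeq0$, or there is a set $W\supseteq S$ with*

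$$N-|W|\le1600\,\epsilon^{-2}\log(1/\delta)\qquad\text{and}\qquad A_W+(1+\epsilon)\operatorname{diag}(A_W)\succeq0.$$

**Proof** Let $\mathcal F$ consist of the sets for which the assertion fails. If $|\mathcal F|>\delta2^N$, Theorem 5 produces a set $W$ that verifies the assertion for every member of $\mathcal F'$. This is a contradiction. ■

The number of discarded points depends neither on the dimension nor on the size of the entries.

### 4.2 Learned Matrices

We now let the matrix depend on the sample. As in Section 5 of Lanckriet et al. (2004), we fix $N=2n$ points and take the training set $S$ to be a uniformly random subset of size $n$.

For the error bounds, we need the option of leaving a few diagonal entries essentially unchanged. These are indexed by the set $B$ below. The basic case is $B=\emptyset$.

**Theorem 7** *Let $\mathcal K$ be a class of symmetric $N\times N$ matrices of pseudodimension at most $m$, such as the span of $m$ matrices. With probability at least $1-\delta$, the following holds for every $K\in\mathcal K$ that is admissible on $S$, and every $B\subseteq S$. There is a set $W\supseteq S$ with*

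$$N-|W|\le1600\,h_B/\epsilon^2,\qquad h_B=(8m+2|B|+3)\log N+\log(1/\delta),$$

*such that $K_{ii}\le1$ for all $i\in W$, and*

$$K_W+(1+\epsilon)I_{W\setminus B}+n^{-2}I\succeq0.\tag{7}$$

**Proof** Fix a rounded matrix $Q$ and a set $B\subseteq[N]$. Let $\mathcal F$ consist of the $n$-element sets $S\supseteq B$ that have a *witness*. By this we mean a matrix $K\in\mathcal K$, admissible on $S$, with $\bar K=Q$, for which no suitable $W$ exists. We claim that $|\mathcal F|<e^{-h_B}2^N$.

Suppose otherwise, and put $A=Q+N^{-2}I$. For each $S\in\mathcal F$, the entries of $Q_S$ lie in $[-1,1]$, and (4) gives $A_S\succeq0$. Apply Theorem 5 to obtain $\mathcal F'$, $W$ and $U\supseteq B$. By its second claim, all entries of $Q_W$ lie in $[-1,1]$.

Choose any $S\in\mathcal F'$ and a witness $K$ for it. By (4), $K_{ii}\le1$ on $W$, and $K_W-Q_W$ has operator norm at most $N^{-2}$. The third claim of Theorem 5 now yields

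$$K_W+2N^{-2}I+(1+\epsilon)(1+N^{-2})I_{W\setminus B}\succeq0.$$

This implies (7), since $4N^{-2}=n^{-2}$. As $W$ contains $S$ and has the required size, $K$ is not a witness. This contradiction proves the claim.

Since $\binom Nn\ge2^N/(N+1)$, we have $\Pr(S\in\mathcal F)\le(N+1)e^{-h_B}$. Summing over $Q$ and $B$, and using Lemma 3, bounds the probability of failure by

$$N^{8m}\sum_B(N+1)e^{-h_B}=\delta\,(N+1)N^{-3}(1+N^{-2})^N\le\delta.\qquad■$$

### 4.3 Sharpness

Neither the added diagonal nor the discarded points can be avoided, even for combinations of normalized positive semidefinite matrices.

**Proposition 8** *Let $N=2n\ge4$.*

*(a) The matrix $K=\frac n{n-1}I-\frac1{n-1}\mathbf e\mathbf e^T$ is admissible on every set of size $n$. If $0\le\lambda<1$ and $K_W+\lambda I\succeq0$, then $N-|W|\ge(1-\lambda)(n-1)$.*

*(b) Fix $\lambda\ge0$. If $m\ge4$ and $n/m$ is sufficiently large in terms of $\lambda$, there are $m$ positive semidefinite matrices with unit diagonal that have the following property. With probability at least $1/2$, their span contains a matrix $K$, admissible on $S$, for which $K_W+\lambda I\succeq0$ forces $N-|W|\ge c_0m\log(n/m)$.*

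**Proof** For (a), the diagonal of $K$ is one, and the smallest eigenvalue of $K_W$ is $(n-|W|)/(n-1)$.

For (b), let $\ell\ge1$ be an integer, and put

$$t=\lfloor m/2\rfloor-1,\qquad q=2\cdot4^\ell,\qquad r=\lfloor(1+\lambda)^2q^2\rfloor+1.$$

A *star* consists of a center and $r$ leaves. Form $t$ batches, each with $q$ groups of $\ell$ stars, all disjoint. Choose $\ell$ as large as possible subject to $tq\ell(r+1)\le n/2$. Then $\ell\ge c_1\log(n/m)$ when $n/m$ is large enough.

Give batch $j$ a parameter $\theta_j\in\{0,\dots,q\}$. In a star from group $g\in[q]$ of that batch, let each center-to-leaf entry be $1/q$, and let each entry between distinct leaves be $\zeta=(g-\theta_j)^2/q^2$. All diagonal entries are one, and all remaining entries are zero. The resulting matrix has the form

$$K=I+Z_0+\sum_{j=1}^t(\theta_jZ_j+\theta_j^2Z_j'),$$

where the $2t+1$ matrices $Z$ are fixed and have zero diagonal. So $K$ lies in the span of $I$ and the matrices $I+\kappa Z$. These are at most $m$ in number, and are positive semidefinite for small $\kappa>0$.

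If $g\ne\theta_j$, then $q^{-2}\le\zeta\le1$. The star is then positive semidefinite, because the Schur complement of its center is $(1-\zeta)I+(\zeta-q^{-2})\mathbf e\mathbf e^T$. If $g=\theta_j$, the leaves alone give an identity matrix, but the whole star has the eigenvalue $1-\sqrt r/q<-\lambda$.

Reveal the centers one at a time. Each is a test point with conditional probability at least $1/4$. Call a batch *successful* if, in one of its groups, all the centers are test points. A batch fails with probability at most $(1-4^{-\ell})^q<1/4$. By Markov's inequality, at least $t/2$ batches succeed with probability at least $1/2$.

In each successful batch, let $\theta_j$ be the index of such a group, and elsewhere let $\theta_j=0$. Then $K$ is admissible on $S$, and $W$ must omit a point from each of at least $t\ell/2$ stars. ■

## 5. Error Bounds for Induction

Let the training data be drawn independently from an arbitrary distribution on $\mathcal X\times\{\pm1\}$. For a classifier of the form (3), define

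$$\operatorname{er}(f)=\Pr\big(yf(\mathbf x)\le0\big),\qquad\widehat{\operatorname{er}}(f)=\frac1n\big|\{i:y_if(\mathbf x_i)<1\}\big|,$$

$$\Omega=\boldsymbol\alpha^TG(K_{tr})\boldsymbol\alpha+\sum_{i=1}^n\min\{|\alpha_i|,\alpha_i^2\}.$$

**Theorem 9** *Let $n\ge2$, and consider any class of symmetric functions on $\mathcal X\times\mathcal X$ with pseudodimension at most $m$, where $m\ge1$. With probability at least $1-\delta$, the following holds for every $k$ in the class that is admissible on the training set, every $\boldsymbol\alpha\in\mathbb R^n$ and every $b\in\mathbb R$:*

$$\sqrt{\operatorname{er}(f)}\le\sqrt{\widehat{\operatorname{er}}(f)}+c_2\sqrt{\frac{(m+\Omega)\log n+\log(1/\delta)}n}.$$

The proof is in Appendix A. The functions in the class need not be bounded or positive semidefinite.

The first term of $\Omega$ is the usual squared norm of the weight vector. Some further dependence on $\boldsymbol\alpha$ is necessary. To see this, take a distribution without atoms whose labels are all $+1$. Let $k(\mathbf x,\mathbf x)=1$, and let $k=-1/(n-1)$ at distinct points. With $\boldsymbol\alpha=\mathbf e$ and $b=1$, the first term vanishes and $f=1$ on the sample, but $f<0$ everywhere else.

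For a support vector machine, both terms are controlled by the criterion that (2) minimizes.

**Corollary 10** *Suppose that $k_1,\dots,k_m$ are normalized. Every solution of (2) is admissible on the training set and has $\Omega\le2\omega_{C,\tau}(K_{tr})$. In particular, with probability at least $1-\delta$, every hard margin solution satisfies*

$$\operatorname{er}(f)\le c_3\,\frac{(m+1/\gamma^2)\log n+\log(1/\delta)}n,\tag{8}$$

*where $\gamma$ is its margin on the training set.*

**Proof** The trace constraint makes the diagonal equal to one. If $\boldsymbol\alpha$ is optimal in (1), then $t\boldsymbol\alpha$ is feasible for $0\le t\le1$. Differentiating at $t=1$ gives $\boldsymbol\alpha^T\mathbf e\ge\boldsymbol\alpha^T(G(K_{tr})+\tau I)\boldsymbol\alpha$. Hence

$$\omega_{C,\tau}(K_{tr})\ge\boldsymbol\alpha^T\mathbf e\ge\boldsymbol\alpha^TG(K_{tr})\boldsymbol\alpha,$$

which bounds both terms of $\Omega$. For the hard margin, $\widehat{\operatorname{er}}(f)=0$, and Theorem 9 gives (8). ■

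Every normalized combination that is positive semidefinite on all of $\mathcal X$ is feasible in (2). Thus the margin in (8) is at least that of the best such combination, although the program never has to identify which combinations these are.

**Remark.** For kernels that are not normalized, let $\rho$ be the largest diagonal entry of $K_{tr}$. Replacing $(k,\boldsymbol\alpha)$ by $(k/\rho,\rho\boldsymbol\alpha)$ gives (8) with $\rho/\gamma^2$ in place of $1/\gamma^2$.

**Remark.** An indefinite similarity is often repaired by adding a multiple of the identity to its training matrix, and then used unchanged at test points (see Chen et al., 2009). For distributions without atoms, this is a combination of the similarity and the kernel $\mathbf 1[\mathbf x=\mathbf x']$. Theorem 9 covers it with $m=2$.

A term of order $1/(\gamma^2n)$ is unavoidable even with one kernel. The next result, proved in Appendix B, shows that the inductive program also incurs the term $m/n$, however ties are broken.

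**Theorem 11** *For every $m\ge2$ and every $n\ge c_4$, there are $m$ normalized positive semidefinite kernels on a finite set, and a distribution, with the following properties. One of the kernels separates the distribution with margin at least $1/\sqrt2$. Nevertheless, any rule that returns an optimal hard margin solution of (2) has*

$$\mathbf E\operatorname{er}(f)\ge\frac{\min\{m-1,\lfloor n/6\rfloor\}}{10n}.$$

## 6. Discussion

Positive semidefiniteness is a global property of a matrix, and one additional point can destroy it. We have shown that it generalizes once two allowances are made: a doubled diagonal, and about $\log n$ exceptional points for each learned weight. Both allowances are necessary.

At a fixed margin, a single SDP on the training set therefore suffices for induction whenever $m=o(n/\log n)$. When $m$ is proportional to $n$, the same program can have constant error.

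Two questions remain. The logarithm is necessary in Theorem 7, but we do not know whether it is necessary in (8), which concerns only optimal solutions. Also, for kernels that are not normalized, our bound uses the largest diagonal entry of the training matrix. It would be useful to replace this by the average diagonal entry, which is the quantity that the program constrains.

## Appendix A. Proof of Theorem 9

By enlarging $c_2$, we may assume that $n\ge5$ and $\Omega\le n$. Fix an integer $r\in[n]$, and consider classifiers with $\Omega\le r$. Put $N=2n$ and

$$H=(m+r)\log N+\log(1/\delta).$$

In the first four steps we fix $N$ labeled points and choose the training set $S$ among them at random.

**Step 1. A feature space for most points.** Assume the event of Theorem 7, with $\epsilon=1/2$. Given a classifier, let $K$ be the matrix of $k$ on all $N$ points, and set $\alpha_j=0$ at test points. The set $B=\{i:|\alpha_i|>1\}$ has at most $r$ elements. We obtain a set $W\supseteq S$ with $N-|W|\le c_5H$, such that

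$$K_W+\tfrac32I_{W\setminus B}+n^{-2}I$$

is the Gram matrix of vectors $\Phi_i$, $i\in W$, with $\|\Phi_i\|^2\le3$.

Put $\mathbf w=\sum_{i\in S}\alpha_iy_i\Phi_i$. Since $\sum_i\alpha_i^2\le r+r^2$,

$$\|\mathbf w\|^2=\boldsymbol\alpha^TG(K_{tr})\boldsymbol\alpha+\tfrac32\sum_{i\notin B}\alpha_i^2+n^{-2}\sum_i\alpha_i^2\le3r.$$

Only the diagonal of $K_W$ was changed, so

$$|f(\mathbf x_j)-b-\langle\mathbf w,\Phi_j\rangle|\le2|\alpha_j|\qquad(j\in W).\tag{9}$$

**Step 2. A sparse approximation.** We use the perceptron construction of covers (see Zhang, 2002). Start from $\mathbf w'=0$. While some $i\in W$ has $|\langle\mathbf w-\mathbf w',\Phi_i\rangle|>1/8$, add $\sigma\Phi_i/24$ to $\mathbf w'$, where $\sigma$ is the sign of that inner product. Each update decreases $\|\mathbf w-\mathbf w'\|^2$ by at least $1/96-3/576=1/192$. The process therefore stops after $T\le576r$ updates, with indices $i_t$ and signs $\sigma_t$.

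For all $j\in[N]$, define

$$g_j=\frac1{24}\sum_{t=1}^T\sigma_t\bar K_{i_tj}.$$

Let $Z$ consist of the points outside $W$, the indices $i_t$, and the at most $256r$ indices with $|\alpha_j|>1/16$. Then $|Z|\le c_6H$.

For $j\notin Z$ we have $K_{i_tj}=\langle\Phi_{i_t},\Phi_j\rangle\in[-3,3]$. By (4), $|g_j-\langle\mathbf w',\Phi_j\rangle|\le24rN^{-3}\le1/8$. Together with (9) and the stopping rule, this gives

$$|f(\mathbf x_j)-g_j-b|\le3/8\qquad(j\notin Z).\tag{10}$$

**Step 3. Counting.** Let $J=\{j:y_j(g_j+b)<1/2\}$. By (10), outside $Z$, every point with $y_jf(\mathbf x_j)\le0$ lies in $J$, and every point of $J$ has $y_jf(\mathbf x_j)<1$.

The vector $\mathbf g$ is determined by $\bar K$ and a list of at most $576r$ signed indices. For each $\mathbf g$, varying $b$ gives at most $2N+1$ sets $J$. By Lemma 3, $J$ therefore belongs to a collection of at most

$$N^{8m}(2N+1)^{576r+1}$$

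sets. This collection does not depend on $S$.

**Step 4. Comparing the two halves.** For a fixed nonempty $J$, let $a=|J\cap S|$ and $a'=|J\setminus S|$. The inequality of Hoeffding (1963) for sampling without replacement gives

$$\Pr\big(a'-a\ge t\sqrt{|J|}\big)\le e^{-t^2/2}\qquad(t>0).$$

Since $\sqrt a+\sqrt{a'}\ge\sqrt{|J|}$, the same bound holds for $\Pr(\sqrt{a'}-\sqrt a\ge t)$. A union bound shows that, with probability at least $1-\delta$, every $J$ in the collection has $\sqrt{a'}\le\sqrt a+c_7\sqrt H$.

Let $e(f)$ be the number of test errors. By Step 3, $e(f)\le a'+|Z|$ and $a\le n\,\widehat{\operatorname{er}}(f)+|Z|$. Hence, with probability at least $1-2\delta$, all classifiers under consideration satisfy

$$\sqrt{e(f)}\le\sqrt{n\,\widehat{\operatorname{er}}(f)}+c_8\sqrt H.\tag{11}$$

**Step 5. Symmetrization.** By exchangeability, the same statement holds for independent training and test samples. Let $\mathcal E$ be the event, determined by the training sample, that some classifier with $\Omega\le r$ has

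$$\sqrt{n\operatorname{er}(f)}>\sqrt{n\,\widehat{\operatorname{er}}(f)}+c_8\sqrt H+2.$$

On $\mathcal E$, fix one such classifier. Conditionally on the training sample, $e(f)$ is binomial with mean $\bar e=n\operatorname{er}(f)>0$, and

$$\mathbf E\big(\sqrt{e(f)}-\sqrt{\bar e}\big)^2\le\operatorname{Var}(e(f))/\bar e\le1.$$

So (11) fails with conditional probability at least $3/4$, and $\Pr(\mathcal E)\le8\delta/3$.

Finally, replace $\delta$ by $\delta/(3n)$, take a union bound over $r\in[n]$, and use $r=\max\{1,\lceil\Omega\rceil\}$. ■

## Appendix B. Proof of Theorem 11

**Step 1. The kernels.** Let $t=\min\{m-1,\lfloor n/6\rfloor\}$. The input space contains $t$ triples $\{u_g,u_g',z_g\}$, whose points each have label $+1$ and probability $1/n$. One further point $o$ has label $-1$ and the remaining probability, which is at least $1/2$.

For $\boldsymbol\theta\in\mathbb R^t$, let $D_{\boldsymbol\theta}$ be block diagonal, with entry 1 at $o$ and with block

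$$\begin{pmatrix}1&\theta_g&-3n\theta_g\\ \theta_g&1&-3n\theta_g\\ -3n\theta_g&-3n\theta_g&1\end{pmatrix}$$

on the $g$th triple. Define

$$k_{\boldsymbol\theta}(\mathbf x,\mathbf x')=\tfrac12\big(y(\mathbf x)y(\mathbf x')+D_{\boldsymbol\theta}(\mathbf x,\mathbf x')\big).$$

The base kernels are $k_{\mathbf 0}$ and the $t$ kernels for which one coordinate of $\boldsymbol\theta$ is $1/(6n)$ and the rest are zero. We repeat $k_{\mathbf 0}$ if necessary to make $m$ kernels. All are normalized. They are positive semidefinite because their matrices $D_{\boldsymbol\theta}$ are diagonally dominant. Their combinations with weights summing to one are exactly the $k_{\boldsymbol\theta}$.

The label function has squared norm at most 2 for $k_{\mathbf 0}$, which proves the claim about the margin.

**Step 2. The program.** Suppose that the sample contains $o$ and at least one positive point. We merge repeated points, which changes neither feasibility nor the hard margin classifier. On the observed points, $G(K_{tr})=\frac12(\mathbf e\mathbf e^T+D_{\boldsymbol\theta})$.

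A feasible $\boldsymbol\alpha$ equals some $a\ge0$ at $o$, and equals $a\boldsymbol\pi$ on the positive points, where $\boldsymbol\pi$ is a probability vector. The objective in (1) is then

$$4a-\tfrac12a^2\big(5+\boldsymbol\pi^TD_{\boldsymbol\theta}\boldsymbol\pi\big).$$

Put $v=\min_{\boldsymbol\pi}\boldsymbol\pi^TD_{\boldsymbol\theta}\boldsymbol\pi$. When the maximum is finite, it equals $8/(5+v)$ and is attained at $a=4/(5+v)$. Thus (2) maximizes $v$ subject to $\mathbf e\mathbf e^T+D_{\boldsymbol\theta}\succeq0$ on the observed points.

Comparison with $\boldsymbol\theta=\mathbf 0$ shows that $v\ge1/n$ at an optimum. Point masses show that $v\le1$, so $a\ge2/3$.

For each triple with an observed point, let $v_g$ be the same minimum over probability vectors supported on that triple's observed points. Then $v_g\ge v>0$. Since $D_{\boldsymbol\theta}$ is block diagonal,

$$1/v=\sum_g1/v_g,\tag{12}$$

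and every minimizing $\boldsymbol\pi$ gives mass $v/v_g$ to triple $g$.

**Step 3. The errors.** Call a triple *exposed* if $u_g$ and $u_g'$ are observed and $z_g$ is not. For an exposed triple, the difference of the coordinate vectors of $u_g$ and $u_g'$ is an eigenvector of the observed matrix $\mathbf e\mathbf e^T+D_{\boldsymbol\theta}$, with eigenvalue $1-\theta_g$. Hence $\theta_g\le1$, and $v_g=(1+\theta_g)/2$.

On the orthogonal complement of that eigenvector, the quadratic form is nondecreasing in $\theta_g$. If $\theta_g<1$, raising it to 1 therefore preserves feasibility, and by (12) it strictly increases $v$. So every optimum has $\theta_g=1$ and $v_g=1$.

The coefficients of $u_g$ and $u_g'$ then sum to $av\ge2/(3n)$. These two points have identical rows in the kernel matrix, so complementary slackness gives $f(u_g)=1$. The rows of $z_g$ and $u_g$ agree outside the triple, and hence

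$$f(z_g)=1-\tfrac12(3n+1)av<0.$$

**Step 4. The probability.** A given triple is exposed with probability

$$(1-1/n)^n-2(1-2/n)^n+(1-3/n)^n,$$

which tends to $e^{-1}(1-e^{-1})^2>0.14$. The point $o$ is missed with probability at most $2^{-n}$. For large $n$, each $z_g$ is therefore misclassified with probability at least $1/10$. Summing over the $t$ points $z_g$, each of mass $1/n$, completes the proof. ■
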